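\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\tw}{\widetilde{\mathbf{w}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\new}{\mathrm{new}}

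\title{$\ell_2$-Relaxation: A Short Proof of\\
Weight Convergence and Oracle Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Shi, Su and Xie on
$\ell_2$-relaxation: when the variance-covariance (VC) matrix of $N$ units
has $K$ latent groups, the estimated weights converge to oracle weights that
are equal within groups. The original argument passes through a Lasso-type
dual problem. We instead compare the estimator with one feasible point,
obtained by averaging its weights within groups and then moving toward the
oracle. Under the same assumptions, the Euclidean rate improves from
$N^{-1/2}K^2\tau$ to $N^{-1/2}K\tau$, where $\tau$ is the tuning parameter,
and the new rate is attained. The oracle inequalities for the risk follow
with smaller remainders, except that one comparison, originally stated
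without a remainder, is shown to need one.
\end{abstract}

\section{Introduction}

To combine $N$ forecasts, or to form a minimum variance portfolio of $N$
assets, one traditionally solves
\begin{equation}\label{eq:classical}
\min_{\w\in\mathbb{R}^N}\ \frac12\w'\hS\w
\quad\text{subject to}\quad \one_N'\w=1,
\end{equation}
with a variance-covariance (VC) matrix $\hS$ estimated from $T$ observations
\citep{BG69,M52}. The solution is unstable when $N$ is large relative to $T$.
The $\ell_2$-relaxation estimator $\hw$ of \citet{SSX}, henceforth SSX, is
the shortest weight vector that meets the first order conditions of
\eqref{eq:classical} up to a tolerance $\tau$. Their main theorem says that
if $\hS$ is approximately constant on the blocks defined by $K$ latent
groups, then
\begin{equation}\label{eq:old}
\|\hw-\w^*\|_2=O_p(N^{-1/2}K^2\tau)
\quad\text{and}\quad
\|\hw-\w^*\|_1=O_p(K^2\tau),
\end{equation}
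where $\w^*$ is an oracle weight vector. Their risk bounds rest on this
result.

In this paper we prove \eqref{eq:old}, with $K$ in place of $K^2$, by an
elementary argument. Split $\hw-\w^*=\bd+\bu$, where $\bd$ is constant within
groups and $\bu$ sums to zero within groups. The constraint bounds $\bd$ in
one line. The difficulty lies in $\bu$, which the block part of $\hS$
annihilates. We observe that
\begin{equation}\label{eq:competitor}
\tw:=\hw-\bu-\frac{\|\bu\|_2}{\|\w^*\|_2}\,\bd
\end{equation}
is feasible. Since $\hw$ is the shortest feasible vector, this forces
$\|\bu\|_2\le\|\bd\|_2$, and the theorem follows.

\textbf{Literature Review.} SSX reach \eqref{eq:old} through the
$\ell_1$-penalized dual. They show that the dual solution has no sign changes
within groups, solve an oracle dual, and construct a data-dependent dual
target. They then prove a compatibility inequality, bound its restricted
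eigenvalue by the Sherman--Morrison formula, apply a Lasso basic inequality,
and return to the primal. None of these steps is needed here. \citet{SW25}
also use duality, for a regression version with latent factors in place of
groups, and obtain a rate proportional to $\sqrt{\tau}$.

The closest precedent for our plan is \citet{LSZ25}, who study a synthetic
control variant on the simplex under different assumptions. They show that
the oracle is feasible and relate the error of the weights to the error of
their group sums (their Lemmas S.3 and S.4). Feasibility of the oracle also
appears in SSX, and using it together with the constraint is the standard way
to analyze the Dantzig selector \citep{CT07,BRT09}. We claim no novelty for
these steps. Restoring feasibility by moving toward a strictly feasible point
is a classical device in the theory of error bounds \citep{R75,Man98}. Our
contribution is to apply it to the groupwise average of the estimator, which
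gives \eqref{eq:competitor} and the linear bound $\|\bu\|_2\le\|\bd\|_2$.

\textbf{Organization.} Section \ref{sec:form} defines the estimator. Section
\ref{sec:theory} states the assumptions and the results, and Section
\ref{sec:concl} concludes. Appendix \ref{sec:app} contains the proofs, which
invoke no result from the papers above.

\textbf{Notation.} Vectors and matrices are in boldface, and $\one_n$ is the
$n$-vector of ones. For a matrix $\bB$, let $\|\bB\|_\infty$ be its largest
absolute entry and $\|\bB\|_{c2}$ the largest Euclidean norm of a column. The
extreme eigenvalues of a symmetric $\bB$ are $\phi_{\min}(\bB)$ and
$\phi_{\max}(\bB)$. For a symmetric $N\times N$ matrix $\bB$ and
$\bx\in\mathbb{R}^N$, the definitions and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:norms}
\|\bB\bx\|_\infty\le\|\bB\|_{c2}\|\bx\|_2,\qquad
\|\bB\|_{c2}\le\sqrt N\|\bB\|_\infty,\qquad
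\|\bx\|_1\le\sqrt N\|\bx\|_2 .
\end{equation}
We abbreviate ``with probability approaching one'' to w.p.a.1.

\section{Formulation}\label{sec:form}

Let $\hS$ be symmetric and positive semi-definite. The first order conditions
of \eqref{eq:classical} require $\hS\w+\gamma\one_N=\mathbf 0$ for some
scalar $\gamma$. Their violation is measured by
\[
g(\w):=\min_{\gamma\in\mathbb{R}}\|\hS\w+\gamma\one_N\|_\infty .
\]
This is half the range of the entries of $\hS\w$, so $g$ is a seminorm. The
$\ell_2$-relaxation estimator $\hw$ solves
\begin{equation}\label{eq:relax}
\min_{\w\in\mathbb{R}^N}\ \frac12\|\w\|_2^2
\quad\text{subject to}\quad \one_N'\w=1\ \text{ and }\ g(\w)\le\tau .
\end{equation}
The feasible set is closed and convex and contains the solutions of
\eqref{eq:classical}, so $\hw$ exists and is unique. Differentiating the
objective at $\hw$ along the segment toward another feasible point gives
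\begin{equation}\label{eq:vi}
\hw'(\w-\hw)\ge0\quad\text{for every feasible }\w .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Latent Group Structures}

The model is that of SSX. The units are partitioned into $K$ groups of sizes
$N_1,\dots,N_K$, and $\underline r:=\min_k N_k/N$. Let $\Z$ be the
$N\times K$ matrix whose $(i,k)$ entry is one if unit $i$ is in group $k$ and
zero otherwise. The orthogonal projection $\bP:=\Z(\Z'\Z)^{-1}\Z'$ replaces
each entry of a vector by its group average. The VC matrix has the form
\begin{equation}\label{eq:decomp}
\hS=\hS^*+\hS^e,\qquad \hS^*=\Z\hS^{\co}\Z',
\end{equation}
where the $K\times K$ core $\hS^{\co}$ is symmetric and positive definite.
The oracle weight $\w^*$ solves
\begin{equation}\label{eq:oracle}
\min_{(\w,\gamma)\in\mathbb{R}^{N+1}}\ \frac12\|\w\|_2^2
\quad\text{subject to}\quad
\one_N'\w=1\ \text{ and }\ \hS^*\w+\gamma\one_N=\mathbf 0 .
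\end{equation}
The next lemma records the linear algebra we need. The formula in part (a) is
due to SSX.

\begin{lemma}\label{lem:oracle}
Let $q:=[\one_K'(\hS^{\co})^{-1}\one_K]^{-1}$ and
$\lambda:=\underline r\,\phi_{\min}(\hS^{\co})$.
\begin{enumerate}
\item $\w^*=q\,\Z(\Z'\Z)^{-1}(\hS^{\co})^{-1}\one_K$. Hence $\bP\w^*=\w^*$,
$\hS^*\w^*=q\one_N$, and
\begin{equation}\label{eq:excess}
\w'\hS^*\w=q+(\w-\w^*)'\hS^*(\w-\w^*)\quad\text{whenever }\one_N'\w=1 .
\end{equation}
\item If $\bP\bx=\bx$, then $\bx'\hS^*\bx\ge\lambda N\|\bx\|_2^2$.
\item $N\|\w^*\|_2^2\le\phi_{\max}(\hS^{\co})/(K\lambda)$.
\end{enumerate}
\end{lemma}

\subsection{Asymptotic Theory}

Let $N,T\to\infty$ with $\phi_{NT}:=\sqrt{(\log N)/\min\{N,T\}}\to0$. Write
$\Sig_0$, $\Sig_0^*$, $\Sig_0^e$ and $\Sig_0^{\co}$ for the expectations of
$\hS$, $\hS^*$, $\hS^e$ and $\hS^{\co}$. The sampling errors are
$\Del^e:=\hS^e-\Sig_0^e$ and $\Del^{\co}:=\hS^{\co}-\Sig_0^{\co}$. We work
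under the two assumptions of SSX.

\begin{assumption}\label{as:noise}
For some constants $C_{e0},\underline c,\overline c\in(0,\infty)$:
\begin{enumerate}
\item $\phi_{\max}(\Sig_0^e)=O(\sqrt N\phi_{NT})$,
$\|\Sig_0^e\|_{c2}\le C_{e0}\,\phi_{\max}(\Sig_0^e)$, and
$\|\Del^e\|_\infty=O_p(\sqrt{(\log N)/T})$;
\item the eigenvalues of $\Sig_0^{\co}$ lie in $[\underline c,\overline c]$,
and $\|\Del^{\co}\|_\infty=O_p(\sqrt{(\log N)/T})$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:rate}
The tuning parameter and the group sizes satisfy:
\begin{enumerate}
\item $\sqrt K\phi_{NT}/\tau+K^{5/2}\tau\to0$;
\item $\underline r\asymp K^{-1}$.
\end{enumerate}
\end{assumption}

Our proofs use Assumption \ref{as:rate}(a) only through its consequence
$\phi_{NT}/\tau+K\tau\to0$. The first result contains \eqref{eq:old}, which
is Theorem 1 of SSX.

\begin{theorem}\label{thm:weights}
If Assumptions \ref{as:noise} and \ref{as:rate} hold, then
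\[
\|\hw-\w^*\|_2=O_p(N^{-1/2}K\tau)=o_p(N^{-1/2})
\quad\text{and}\quad
\|\hw-\w^*\|_1=O_p(K\tau)=o_p(1).
\]
\end{theorem}

These rates cannot be improved under the stated assumptions.

\begin{example}
Take an even number $K$ of groups of equal size, and $\hS^e=\mathbf 0$. Let
$\hS^{\co}$ be nonrandom and diagonal, with half its diagonal entries equal
to 1 and half equal to 2. By uniqueness and symmetry, $\hw$ is constant on
each half. Any such weight vector has group sums $4/(3K)-x$ and $2/(3K)+x$
on the two halves, and $x=0$ gives $\w^*$. Here $g(\w)=3|x|/2$, while
$\|\w\|_2$ decreases in $x$ up to $x=1/(3K)$. Thus $\hw$ has $x=2\tau/3$ once
$K\tau\le1/2$, and
\[
\|\hw-\w^*\|_1=\sqrt N\|\hw-\w^*\|_2=2K\tau/3 .
\]
\end{example}

We turn to the risk. Consider a testing sample of size $T^{\new}\asymp T$
from the same data generating process, possibly dependent on the training
sample. As in SSX, this means that its VC matrix $\hS^{\new}$ decomposes as
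in \eqref{eq:decomp} with the same $\Z$, and that its core and noise parts
differ from $\Sig_0^{\co}$ and $\Sig_0^e$ by $O_p(\sqrt{(\log N)/T})$ in the
sup-norm. Denote its block part by $\hS^{*\new}$. Define
\[
Q(\mathbf S):=\min_{\one_N'\w=1}\w'\mathbf S\w,
\qquad
\delta_{NT}:=K\tau^2+\phi_{NT}.
\]

\begin{theorem}[Oracle equalities]\label{thm:risk}
If Assumptions \ref{as:noise} and \ref{as:rate} hold, then
\begin{enumerate}
\item $\hw'\hS\hw=\w^{*\prime}\hS^*\w^*+O_p(\delta_{NT})$;
\item $\hw'\hS^{\new}\hw=\w^{*\prime}\hS^{*\new}\w^*+O_p(\delta_{NT})$;
\item $\hw'\hS\hw=\hw'\hS^{\new}\hw+O_p(\phi_{NT})$ and, with $\Sig_0^e$
positive semi-definite,
\[
\hw'\hS^{\new}\hw=Q(\Sig_0)+O_p(\delta_{NT}).
\]
\end{enumerate}
\end{theorem}

The remainder $\delta_{NT}$ is $o(\tau)$, whereas the remainder in Theorem 2
of SSX is $K^{5/2}\tau$. Part (c) calls for two comments. First, SSX assert
$\hw'\hS\hw\le\hw'\hS^{\new}\hw$ with no remainder. That inequality is false
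in general, and the first equality in (c) replaces it. Second, SSX treat
$\Sig_0^e$ as a VC matrix and use its positive semi-definiteness in their
proof of (c). We have written this condition out because it cannot be
dropped. The following example justifies both comments.

\begin{example}
Let $K=1$ and $\tau=\phi_{NT}^{1/2}$. Let the data be $z_t\mathbf b$, where
the $z_t$ are independent standard normal variables and
$\mathbf b\in\mathbb{R}^N$ is nonrandom. Then $\hS=s^2\mathbf b\mathbf b'$,
where $s^2$ is the sample variance of the $z_t$. Set
$\hS^*=s^2\one_N\one_N'$, and take an independent testing sample of size $T$.

(i) If $\mathbf b=\one_N$, then $\hS^e=\mathbf 0$ and both assumptions hold.
The in-sample and out-of-sample risks are independent copies of $s^2$, so the
former exceeds the latter with probability $1/2$.

(ii) Let $N$ be even and $\mathbf b=\one_N+\mathbf a/N$, where
$\mathbf a\in\{-1,1\}^N$ and $\one_N'\mathbf a=0$. Then $\hS^e=s^2\bB$ with
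$\bB=\mathbf b\mathbf b'-\one_N\one_N'$. We have $\|\bB\|_\infty\le3/N$ and
$1\le\phi_{\max}(\bB)\le3$, the lower bound coming from the Rayleigh quotient
at $\one_N+\mathbf a$. Both assumptions therefore hold, and the out-of-sample
risk tends to 1 in probability by Theorem \ref{thm:risk}(b). However,
$Q(\Sig_0)=0$, since the weight vector $\one_N/N-\mathbf a$ is orthogonal to
$\mathbf b$.
\end{example}

\begin{remark}
Both theorems come from one deterministic statement, Theorem
\ref{thm:finite} in the appendix. Its three parts show that the oracle is
feasible with room to spare, that the between-group error $\bd$ is small, and
that the within-group error $\bu$ is no larger than $\bd$. The third part is
what delivers the full rate. The first two alone give
$\|\hw-\w^*\|_2^2\le-2\w^{*\prime}\bd=O_p(K\tau/N)$. For fixed $K$, that is a
rate proportional to $\sqrt\tau$, which falls short of \eqref{eq:old}.
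\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence of $\ell_2$-relaxation follows from comparing the estimator
with a convex combination of its groupwise average and the oracle. The
comparison replaces the analysis of the dual problem and gives the sharp
dependence on the number of groups. It involves the groups only through the
projection $\bP$, so it may also be useful for the factor model of
\citet{SW25}. We have not addressed data-driven choices of $\tau$.

\appendix

\section{Technical Appendix}\label{sec:app}

\subsection{Finite Sample Numerical Properties}

\noindent\textbf{Proof of Lemma \ref{lem:oracle}. Part (a).}
Since $\one_N=\Z\one_K$ and $\Z$ has full column rank, the constraints in
\eqref{eq:oracle} read $\one_K'\Z'\w=1$ and $\hS^{\co}\Z'\w=-\gamma\one_K$.
Equivalently, $\gamma=-q$ and $\Z'\w=q(\hS^{\co})^{-1}\one_K$. They determine
$\bP\w$ and leave the orthogonal component $\w-\bP\w$ free. The shortest
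solution sets this component to zero, which gives the formula. To obtain
\eqref{eq:excess}, expand around $\w^*$ and use $\hS^*\w^*=q\one_N$.

\textbf{Part (b).} Write $\bx=\Z\mathbf v$. Then
$\|\Z'\bx\|_2^2=\sum_kN_k^2v_k^2\ge\underline rN\|\bx\|_2^2$, and
$\bx'\hS^*\bx\ge\phi_{\min}(\hS^{\co})\|\Z'\bx\|_2^2$.

\textbf{Part (c).} By (a) and (b),
$\lambda N\|\w^*\|_2^2\le\w^{*\prime}\hS^*\w^*=q\le\phi_{\max}(\hS^{\co})/K$.
\hfill$\blacksquare$

\bigskip

Define the between-group and within-group errors
\[
\bd:=\bP\hw-\w^*,\qquad \bu:=\hw-\bP\hw,
\]
so that $\hw=\w^*+\bd+\bu$. We have $\bP\bd=\bd$ and $\Z'\bu=\mathbf 0$.
Since $\hw$ and $\w^*$ both sum to one, it follows that
\begin{equation}\label{eq:facts}
\hS^*\bu=\mathbf 0,\qquad
\one_N'\bu=\one_N'\bd=0,\qquad
\hw'\bu=\|\bu\|_2^2 .
\end{equation}

\begin{theorem}\label{thm:finite}
If $\tau\ge2\|\hS^e\|_{c2}\|\w^*\|_2$, then
\begin{enumerate}
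\item $g(\w^*)\le\tau/2$ and $\|\hw\|_2\le\|\w^*\|_2$;
\item $\|\bd\|_2\le3\tau/(2\lambda\sqrt N)$ and
$\bd'\hS^*\bd\le9\tau^2/(4\lambda)$;
\item $\|\bu\|_2\le\|\bd\|_2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm:finite}.}
By \eqref{eq:norms} and the condition on $\tau$,
\begin{equation}\label{eq:noise}
\|\hS^e\bx\|_\infty\le\frac{\tau}{2}\cdot\frac{\|\bx\|_2}{\|\w^*\|_2}
\quad\text{for all }\bx\in\mathbb{R}^N .
\end{equation}
We apply this to $\w^*$, $\hw$ and $\bu$ in turn.

\textbf{Part (a).} Since $\hS\w^*-q\one_N=\hS^e\w^*$, we have
$g(\w^*)\le\tau/2$. Thus $\w^*$ is feasible for \eqref{eq:relax}, and
$\|\hw\|_2\le\|\w^*\|_2$.

\textbf{Part (b).} Choose $\widehat\gamma$ with
$\|\hS\hw+\widehat\gamma\one_N\|_\infty\le\tau$. By (a) and \eqref{eq:noise},
$\|\hS^e\hw\|_\infty\le\tau/2$. As $\hS^*\hw=q\one_N+\hS^*\bd$ and
$\one_N'\bd=0$, Lemma \ref{lem:oracle}(b) gives
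\[
\lambda N\|\bd\|_2^2\le\bd'\hS^*\bd
=\bd'\bigl(\hS\hw+\widehat\gamma\one_N-\hS^e\hw\bigr)
\le\frac{3\tau}{2}\|\bd\|_1
\le\frac{3\tau}{2}\sqrt N\|\bd\|_2 .
\]
Both bounds follow.

\textbf{Part (c).} Let $\theta:=\|\bu\|_2/\|\w^*\|_2$. It lies in $[0,1]$
because $\|\bu\|_2\le\|\hw\|_2\le\|\w^*\|_2$. Since $\hS\bu=\hS^e\bu$,
\eqref{eq:noise} gives $g(\bu)\le\theta\tau/2$. The vector
\[
\tw=(1-\theta)(\hw-\bu)+\theta\w^*=\hw-\bu-\theta\bd
\]
sums to one and satisfies
\[
g(\tw)\le(1-\theta)g(\hw)+g(\bu)+\theta g(\w^*)
\le(1-\theta)\tau+\frac{\theta\tau}{2}+\frac{\theta\tau}{2}=\tau .
\]
It is therefore feasible. By \eqref{eq:vi}, \eqref{eq:facts} and (a),
\[
0\le\hw'(\tw-\hw)=-\|\bu\|_2^2-\theta\,\hw'\bd
\le-\|\bu\|_2^2+\theta\|\w^*\|_2\|\bd\|_2
=\|\bu\|_2\bigl(\|\bd\|_2-\|\bu\|_2\bigr).
\]
Hence $\|\bu\|_2\le\|\bd\|_2$. \hfill$\blacksquare$

\subsection{Proofs of the Main Theorems}

\noindent\textbf{Proof of Theorem \ref{thm:weights}.}
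The spectral norm of $\Del^{\co}$ is at most
$K\|\Del^{\co}\|_\infty=O_p(K\phi_{NT})=o_p(1)$. The eigenvalues of
$\hS^{\co}$ therefore lie in $[\underline c/2,2\overline c]$ w.p.a.1.
Assumption \ref{as:rate}(b) and Lemma \ref{lem:oracle}(c) then give
\begin{equation}\label{eq:orders}
\lambda^{-1}=O_p(K),\qquad \|\w^*\|_2=O_p(N^{-1/2}).
\end{equation}
By Assumption \ref{as:noise}(a) and \eqref{eq:norms},
\begin{equation}\label{eq:noiseorder}
\|\hS^e\|_{c2}\le\|\Sig_0^e\|_{c2}+\sqrt N\|\Del^e\|_\infty
=O_p(\sqrt N\phi_{NT}).
\end{equation}
Thus $\|\hS^e\|_{c2}\|\w^*\|_2=O_p(\phi_{NT})=o_p(\tau)$, and Theorem
\ref{thm:finite} applies w.p.a.1. On that event,
\[
\|\hw-\w^*\|_1\le\sqrt N\|\hw-\w^*\|_2\le2\sqrt N\|\bd\|_2
\le\frac{3\tau}{\lambda}=O_p(K\tau).
\]
Finally, $K\tau\to0$ by Assumption \ref{as:rate}(a). \hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:risk}.}
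The entries of $\hS^*-\Sig_0^*$ are entries of $\Del^{\co}$. Together with
\eqref{eq:norms}, \eqref{eq:noiseorder} and the same bounds for the testing
sample, this shows that the six matrices
\[
\hS,\quad\hS^*,\quad\hS^{\new},\quad\hS^{*\new},\quad\Sig_0,\quad\Sig_0^*
\]
are within $O_p(\sqrt N\phi_{NT})$ of each other in $\|\cdot\|_{c2}$. For any
two of them, $\mathbf S_1$ and $\mathbf S_2$, and any random vector $\w$ with
$\|\w\|_2=O_p(N^{-1/2})$, \eqref{eq:norms} yields
\begin{equation}\label{eq:swap}
|\w'\mathbf S_1\w-\w'\mathbf S_2\w|
\le\sqrt N\,\|\mathbf S_1-\mathbf S_2\|_{c2}\|\w\|_2^2=O_p(\phi_{NT}).
\end{equation}
No independence is needed. By \eqref{eq:orders} and Theorem
\ref{thm:finite}(a), this bound applies to $\w^*$ and $\hw$.

\textbf{Parts (a) and (b).} By \eqref{eq:excess}, \eqref{eq:facts} and
Theorem \ref{thm:finite}(b),
\begin{equation}\label{eq:riskcore}
\hw'\hS^*\hw=q+\bd'\hS^*\bd=q+O_p(K\tau^2),
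\qquad \w^{*\prime}\hS^*\w^*=q .
\end{equation}
Changing the matrices by means of \eqref{eq:swap} gives both claims.

\textbf{Part (c).} The first claim is a case of \eqref{eq:swap}. For the
second, let $\w^\sharp$ solve \eqref{eq:oracle} with $\Sig_0^*$ in place of
$\hS^*$. Lemma \ref{lem:oracle}, applied to the core $\Sig_0^{\co}$, gives
$\|\w^\sharp\|_2=O(N^{-1/2})$ and
$\w^{\sharp\prime}\Sig_0^*\w^\sharp=Q(\Sig_0^*)$. Also
$Q(\Sig_0^*)\le Q(\Sig_0)$, because $\Sig_0^e$ is positive semi-definite. By
\eqref{eq:excess} and \eqref{eq:swap},
\[
q\le\w^{\sharp\prime}\hS^*\w^\sharp\le Q(\Sig_0)+O_p(\phi_{NT}),
\qquad
Q(\Sig_0)\le\w^{*\prime}\Sig_0\w^*=q+O_p(\phi_{NT}).
\]
Hence $q=Q(\Sig_0)+O_p(\phi_{NT})$. Since
$\hw'\hS^{\new}\hw=q+O_p(\delta_{NT})$ by \eqref{eq:swap} and
\eqref{eq:riskcore}, the proof is complete. \hfill$\blacksquare$

\end{document}
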